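# A SINGLE TISSUE SNAPSHOT IDENTIFIES DIRECTED CELL–CELL INTERACTIONS DESPITE HIDDEN CELL STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spatial omics records a tissue once, on a graph whose edges have no direction, and neighboring cells resemble each other for reasons that are not measured. We prove that such data can nevertheless determine which features act on which across cell boundaries, in which direction, and with what effect. In our model, finite-valued features on a lattice with empty sites interact through symmetric nonlinear mechanisms in an unknown acyclic order. Every mechanism may depend on a hidden reflection positive field, such as an Ising or Potts field of cell types at any temperature. We show that the observed law determines the joint response of the cells to every intervention on their inputs. No faithfulness, genericity or completeness condition is needed, and the hidden state space is unrestricted. When boundedly many of the $p$ features send signals, polynomially many linear programs recover the interactions, to any fixed accuracy, from one window of side $O(\log p)$.

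## 1 INTRODUCTION

Granger causality uses the order of time to tell a cause from its effect. Dong and Kluger (2023) proposed to carry it over to space. Their method, GEASS, looks for source features in a cell and sink features in its neighbors by maximizing a modified transfer entropy (mTE). They applied it to spatial transcriptomics and to simulations confounded by an Ising field of cell types.

Their guarantee is proved for time series, under faithfulness, causal sufficiency and an additional information inequality. It leaves open whether the spatial problem can be solved by any method. There are three obstacles.

- Adjacency is symmetric. Dependence between one gene in a cell and another gene next door does not indicate which is the cause.
- Hidden cell states cluster in space. They affect what a cell sends, how it responds, and how many neighbors it has. In general networks, such clustering is confounded with influence (Shalizi and Thomas, 2011).
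- A slice is one dependent sample, and it may contain more genes than cells.

The symmetry behind the first obstacle turns out to resolve the problem. A hidden Markov field with mirror symmetry has a self-adjoint transfer operator, which allows its contribution to be cancelled. A mirror-symmetric mechanism then leaves no freedom to reverse an arrow.

**Our contribution.**

1. We prove that the law of a snapshot identifies the direction and the full interventional distribution of all nearest-neighbor interactions, under a nonparametric hidden confounder (Theorem 2.3). This is our main result.
2. When the causal order is known, we identify the effects without empty sites or symmetric mechanisms (Theorem 2.4). In particular, hidden states in our class never imitate communication.
3. We give a feature selection procedure with a finite-sample guarantee that is uniform over the hidden field (Theorem 3.1).

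### 1.1 Related works

**Spatial confounding.** Schnell and Papadogeorgou (2020) identify an exposure effect in a linear model with a hidden Gaussian Markov field. Papadogeorgou and Samanta (2023) add effects of neighbors, and Tang et al. (2026) treat more general spatial structures. For cell–cell communication, Ni (2026) identifies a linear effect when its direction and the covariance of the hidden field are given.

Nonparametric results rely on recovering a substitute confounder (Khot et al., 2025), or on proxies satisfying completeness or bridge conditions (Miao et al., 2018; Egami and Tchetgen Tchetgen, 2024). The last of these papers uses other units of a network as proxies. Distant cells play that role here, but we derive the invertibility that we need.

**Causal direction without time.** Maier et al. (2013) and Arbour et al. (2016) observed that a unit with several neighbors can orient a dependence, by distinguishing a collider from a fork. Their arguments use conditional independences, which a hidden spatial field generally destroys. Our use of three consecutive layers of cells is related to their idea. Schlicke (2026) identifies directed interactions from one snapshot of a generic linear reaction–diffusion system. That model permits feedback but has no hidden spatial field. We know of no earlier theorem identifying both direction and effect when the mechanisms and the spatial confounder are nonparametric.

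**Tools.** The Hilbert space construction and iterated Schwarz inequality are standard in the theory of reflection positivity (Osterwalder and Schrader, 1973; Fröhlich et al., 1978). Writing probabilities as operator products, and comparing two such representations, is familiar from observable operator models (Jaeger, 2000) and matrix product states (Pérez-García et al., 2007). Linear programs over response types come from Balke and Pearl (1997).

## 2 SPATIAL CAUSAL IDENTIFICATION

Let the sites be $\mathbb Z^d$, $d\ge1$, with neighbor offsets $N=\{\pm e_1,\dots,\pm e_d\}$. Site $i$ displays a state $X_i$ in a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$, for example a vector of binned counts.

A *mechanism* is a conditional distribution $\kappa(x\mid u)$ of a state $x\in\mathcal X$ given neighboring states $u\in\mathcal X^N$. Each site has its own random, unobserved mechanism $K_i$. The field $K=(K_i)$ thus encodes hidden cell types and niches, together with the dependence among features inside a cell. A *model* is a law for $K$.

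**Definition 2.1.** *The response law of a model is the family*

$$Q(x_\Lambda\mid u_\Lambda)=\mathbb E\prod_{i\in\Lambda}K_i(x_i\mid u_i),\tag{1}$$

*where $\Lambda$ is finite and the inputs $u_i\in\mathcal X^N$ are arbitrary.*

This is the joint distribution of the cells in $\Lambda$ when an experimenter sets their inputs. It determines which features affect which, and by how much. A model has *no communication* if $Q$ does not depend on the inputs.

**Assumptions:**

A1 **Acyclicity.** There is a nonrandom ordering of the features such that, when they are numbered in this order, the marginal $K_i(x_{\le k}\mid u)$ depends on $u$ only through the features $u_{<k}$, for every $k$.

A2 **Intrinsic noise.** $K_i(x\mid u)\ge\varepsilon$ for some constant $\varepsilon>0$.

A3 **Reflection positive hidden field.** The law of $K$ is invariant under translations and under each reflection $\theta_s:i_s\mapsto-i_s$. Moreover,

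$$\mathbb E[F\cdot\theta_sF]\ge0\tag{2}$$

for every bounded real function $F$ of finitely many $K_i$ with $i_s\ge0$.

A4 **Symmetric mechanisms.** For each $s$, exchanging the inputs from $e_s$ and $-e_s$ leaves $K_i(x\mid u)$ unchanged.

A5 **An unresponsive state.** There is a known state $o\in\mathcal X$ for which $K_i(o\mid u)$ does not depend on $u$.

Given $K$, the snapshot is generated one feature at a time in the order of A1. Feature $k$ is drawn independently at all sites, with probabilities $K_i(x_{\le k}\mid u)/K_i(x_{<k}\mid u)$, where $u$ holds the neighbors' states. These probabilities involve only features already drawn. We write $\mu$ for the resulting law of $X$, averaged over $K$.

**Remark 2.2.** Suppose that $K_i$ is a function of $Z_i$, where $Z$ is a stationary, reflection invariant field on any state space. Suppose also that the two sides of each coordinate hyperplane are independent given $Z$ on that hyperplane. Then A3 holds, because the left side of (2) is the mean square of a conditional expectation.

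A3 also holds for all limits of finite-state Gibbs measures on even tori with symmetric nearest-neighbor interactions (Fröhlich et al., 1978). The interaction may be attractive or repulsive, and the temperature is arbitrary. A3 is preserved by mixtures and by independent noise at each site.

The natural example for A5 is an empty site, recorded by an occupancy feature. The cells then form an irregular subgraph of the lattice, which may itself depend on the hidden field.

**Theorem 2.3.** *Two models that satisfy A1–A5 and have the same snapshot law $\mu$ have the same response law $Q$. Their causal orders and their hidden fields may differ.*

The proof is in Appendix A.3. We represent a layer of cells by a positive operator. Self-adjointness shows that these operators preserve a Hilbert space determined by $\mu$. Patterns that are one, two and three layers thick then show that the operators of two models differ only by changes of basis attached to the interfaces between layers. Since probabilities sum to one, a sum of squares vanishes, and these changes of basis disappear one feature at a time.

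If prior knowledge supplies the order, as when ligands precede their targets, two assumptions can be dropped. The proof is in Appendix A.4.

**Theorem 2.4.** *Two models that satisfy A1–A3 with a common causal order and have the same snapshot law have the same response law.*

Mechanisms that ignore their inputs are compatible with every order, which gives the following consequence.

**Corollary 2.5.** *Among models satisfying A1–A3, a model with communication never has the same snapshot law as a model whose mechanisms ignore their inputs.*

## 3 FEATURE SELECTION FROM ONE FINITE SNAPSHOT

We now use the feature sparsity advocated by Dong and Kluger (2023). Only the senders need be sparse.

A6 **Feature sparsity.** Each feature takes at most $q$ values. A known feature $*$ records occupancy, and $K_i(x\mid u)$ does not depend on $u$ when $x_*=0$. There is an unknown set $S^*\ni *$ of at most $m$ features such that all mechanisms depend on $u$ only through $u_{S^*}$. Every marginal of $K_i(\cdot\mid u)$ on at most $2m$ features has all its probabilities at least $\varepsilon_0>0$.

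We observe $X$ on a cube $\mathcal C$ of side $n$. Our target is the average response of the tissue that was sampled:

$$\bar r_j(y\mid u)=\frac1{|\mathcal C|}\sum_{i\in\mathcal C}K_i(x_j=y\mid u).\tag{3}$$

The *strength* of the arrow $l\to j$ is the largest change in $\bar r_j(y\mid u)$ obtained by changing only feature $l$ of the inputs.

### 3.1 Linear programs over response types

Take feature sets $*\in S\subseteq T$ with $|T|\le2m$, and an order on $T$. Consider the mechanisms on $T$ that read only $S$, satisfy A1 in this order, satisfy A4 and the occupancy condition, and have entries at least $\varepsilon_0$. They form a polytope, whose vertices we call *types*.

Let $L>2m$ and $\Lambda_L=[-L,L]^d\cap\mathbb Z^d$. A law $\nu$ for a configuration $\omega$ of types on $\Lambda_L$ is *admissible* if $\nu(\Phi)\ge-1/L$ for the following finitely many functions $\Phi$, for every axis $s$:

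1. the difference, in either order, between the indicator of an event on $\Lambda_{L-1}$ and its translate by $e_s$;
2. $\mathbf 1_E-\theta_s\mathbf 1_E$, for an event $E$ on $\Lambda_L$;
3. $G\cdot\theta_sG$, where $G$ depends on the half box $i_s\ge0$ and takes values in $[-1,1]\cap L^{-1}\mathbb Z$.

Such a law induces a snapshot law $\mu_\nu$ on $\Lambda_{L-2m}$ and responses $r_{\nu,j}(y\mid u)=\nu[\omega_0(x_j=y\mid u)]$. Both are linear in $\nu$.

Put $W=\{i:i+\Lambda_L\subseteq\mathcal C\}$. Let $\hat\mu_T$ be the empirical law of the features $T$ on the windows $i+\Lambda_{L-2m}$, $i\in W$.

Fix $\delta>0$. A table $\rho_j(y\mid u_S)$ with entries in $[0,1]\cap\delta\mathbb Z$ is *accepted for $S$* if, for every $T\supseteq S\cup\{j\}$ with $|T|\le2m$, some order and some admissible $\nu$ satisfy

$$\|\mu_\nu-\hat\mu_T\|_{\rm TV}\le1/L,\qquad\|r_{\nu,j}-\rho_j\|_\infty\le2\delta.\tag{4}$$

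The procedure returns any $S\ni*$ with $|S|\le m$ for which every feature has an accepted table, together with these tables. For fixed $d,m,q,\varepsilon_0,\delta,L$, it solves $O(p^{2m})$ linear programs whose dimensions do not depend on $p$ or $n$.

**Theorem 3.1.** *There are $L$ and $C$, depending only on $d,m,q,\varepsilon_0,\delta$, with the following property. Under A1–A6, if $0<\alpha\le1/2$ and $n\ge C\log(p/\alpha)$, then with probability at least $1-\alpha$ the procedure returns tables satisfying*

$$\max_{j,y,u}|\rho_j(y\mid u_S)-\bar r_j(y\mid u)|\le4\delta.\tag{5}$$

The proof is in Appendix A.5. It assumes neither mixing nor ergodicity.

### 3.2 Output interpretation

Compute strengths from the returned tables, and report the arrows whose computed strength exceeds $8\delta$. On the event (5), every reported arrow has positive true strength, and every arrow of true strength above $16\delta$ is reported. The tails and heads of these arrows are the source and sink features. A feature that neither affects its neighbors nor responds to them is not selected, even if it is correlated with those that do.

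## 4 EXAMPLES

### 4.1 Transfer entropy with a cell type confounder

Let $\sigma$ be a spin-symmetric Ising field as in Remark 2.2, with neighbor correlation $c>0$. Let $\eta_i$ be independent fair signs. Given these fields, draw two $\pm1$-valued features $U_i,V_i$ independently, with means $(\sigma_i+\eta_i)/4$ and $(\sigma_i-\eta_i)/4$.

Both features are centered and $\mathbb EU_iV_i=0$, so $U_i$ and $V_i$ are independent. For neighbors, $\mathbb EU_iV_j=c/16$. Hence

$$\mathrm{mTE}=I(U_i;V_{i+N})-I(U_i;V_i)>0,$$

although there is no communication. This model lies outside the causal sufficiency assumption of GEASS. It satisfies A1–A3, so Corollary 2.5 distinguishes it from every communicating model in that class.

### 4.2 Neither symmetry assumption can be dropped

Take $d=1$, features $U,V\in\{-1,0,1\}$, and $o=(0,0)$.

**Without A4.** Let the pairs $(U_i,V_{i+1})$ be independent, with probabilities $(1+uv/4)/9$. We can generate a uniform $U$ first and let $V$ read its left neighbor. We can also generate a uniform $V$ first and let $U$ read its right neighbor. Both models satisfy A1–A3 and A5, and their arrows are opposite.

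**Without inequality (2).** Let the $U_i$ be independent and uniform, and draw $V_i$ with probabilities

$$\tfrac13\big(1+v(U_{i-1}+U_{i+1})/8\big).$$

This model communicates and satisfies A1–A5. To obtain the same law differently, draw conditionally independent signs $\sigma_i^+,\sigma_i^-$ of mean $U_i/2$. Then draw $V_i$ with probabilities

$$\tfrac13\big(1+v(\sigma^+_{i-1}+\sigma^-_{i+1})/4\big).$$

Given all the signs, the observed variables are independent, with probabilities bounded below. Treating the signs as hidden therefore gives a model without communication. It satisfies every part of A1–A5 except (2).

## 5 CONCLUSIONS

Spatial causal feature selection has an identifiable target for a large nonparametric class of confounders. Mirror symmetry of the hidden field separates communication from clustering, and mirror symmetry of the mechanisms orients it.

**Limitations.** We treat finite alphabets, lattice neighbors and acyclic interactions. Unmeasured signaling molecules or very smooth spatial trends may violate A3. We do not know whether A5 can be removed from Theorem 2.3. The response law does not resolve pathways inside a cell, so an intracellular descendant of a sink also counts as a sink. The constants in Theorem 3.1 come from compactness and may be enormous. We make no claim of practical efficiency.

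**Broader impact.** The theorems give explicit conditions under which an arrow inferred from a fixed tissue predicts the result of an intervention. They also supply a population target against which faster methods can be assessed.

# APPENDIX

## A PROOFS

### A.1 Experiments and their weights

We pass from observation to intervention one axis at a time. In an *$s$-experiment*, $0\le s\le d$, all edges parallel to $e_1,\dots,e_s$ are *cut*. Each endpoint of a cut edge receives a prescribed state in place of its neighbor's actual state.

An *$s$-probe* is an $s$-experiment together with an event involving finitely many sites. Its *weight* is the probability of this event given $K$. Thus the expected weights of $0$-probes give $\mu$, and those of $d$-probes give $Q$.

**Pyramids.** Let $h:\mathbb Z^d\to\{0,\dots,p\}$ have finite support and change by at most one along every uncut edge. Number the features in the order of A1. The variables $X_{i,\le h(i)}$ then include all their own parents, so the chain rule gives

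$$\Pr\big(X_{i,\le h(i)}=x_{i,\le h(i)}\text{ for all }i\mid K\big)=\prod_iK_i(x_{i,\le h(i)}\mid u_i).\tag{6}$$

Here $u_i$ is read from $x$ along uncut edges and from the prescription along cut edges. A factor with $h(i)=0$ equals one. We call such a probe an *$s$-pyramid* of height $\max h$.

Formula (6) also holds on a finite set of sites whose inputs from outside are frozen, with the condition on $h$ imposed only within that set. In particular, $\prod_iK_i(x_i\mid u_i)$ is a probability distribution on the configurations of that set.

**Enclosed probes.** A probe is *enclosed* if its event fixes all features on a finite set $\Lambda$, and requires $o$ at every site with an uncut edge leaving $\Lambda$. Under A5 its weight is

$$\prod_{i\in\Lambda}K_i(x_i\mid u_i),\tag{7}$$

whatever the causal order.

To see this, freeze the inputs of a box containing every site within distance $p$ of $\Lambda$. This does not change the law of $X$ on $\Lambda$. Sum the product formula for the box over the sites outside $\Lambda$. By A5, the factors indexed by $\Lambda$ do not involve the summation variables. The remaining factors sum to one.

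Two pyramids on disjoint sets of sites can be combined into one pyramid, and their weights multiply. The same is true of enclosed probes.

### A.2 The Hilbert space of the hidden field

Fix an axis $s$. *Layer $t$* is the hyperplane $i_s=t$. Write $\theta=\theta_s$, and let $\tau$ move a function up by one layer.

On bounded local functions of $K$ in layers $\ge0$, put $\langle F,G\rangle=\mathbb E[\theta F\cdot G]$. By A3 this form is symmetric and positive semidefinite. Let $H$ be the real Hilbert space obtained by taking the quotient by null vectors and completing. We write $[F]$ for the class of $F$.

**Lemma A.1.** *Let $\Phi$ be a bounded local function of layers $0,\dots,w$ with $\tau^w\theta\Phi=\pm\Phi$. Then $F\mapsto\Phi\cdot\tau^wF$ induces an operator $T_\Phi$ on $H$, with $T_\Phi^*=\pm T_\Phi$ and $\|T_\Phi\|\le\|\Phi\|_\infty$.*

*Proof.* Write $T$ for this map. Invariance under $\tau^w\theta$ gives $\langle G,TF\rangle=\pm\langle TG,F\rangle$. Hence $\|TF\|^2\le\|F\|\,\|T^2F\|$. Iterating,

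$$\|TF\|\le\|F\|^{1-2^{-j}}\|T^{2^j}F\|^{2^{-j}}\le\|F\|^{1-2^{-j}}\|\Phi\|_\infty\|F\|_\infty^{2^{-j}}.$$

Let $j\to\infty$. □

In particular, $\tau$ induces a self-adjoint contraction $P$. Let $H_0=(\ker P)^\perp$, with orthogonal projection $\Pi$. This space contains $[1]$ and the class of every function of layers $\ge1$. The operator $P$ is injective on it.

A bounded local function $M$ of layer $0$ acts on $H$ by multiplication. Let $\tilde M$ be the restriction of $\Pi M\Pi$ to $H_0$. If $M\ge c>0$, then $\tilde M\ge cI$, since

$$\langle F,(M-c)F\rangle=\|\sqrt{M-c}\,F\|^2.$$

By A2, every layer weight used below therefore gives a positive, boundedly invertible operator. Since $P=P\Pi=\Pi P$, we have, for $F$ in layers $\ge1$,

$$\big[\tau M_1\cdot\tau^2M_2\cdots\tau^wM_w\cdot\tau^wF\big]=P\tilde M_1P\tilde M_2\cdots P\tilde M_w[F].\tag{8}$$

**Lemma A.2.** *Let $R\subseteq H_0$ be a closed subspace. Let $U,V$ be finite products of bounded, injective, self-adjoint operators on $H_0$, each of which preserves $R$. Then $U$ is injective and $VR$ is dense in $R$. If $Y$ is bounded and $UYV$ preserves $R$, then $Y$ preserves $R$.*

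*Proof.* Injectivity of $U$ is clear. Each factor commutes with the orthogonal projection $E$ onto $R$. Its restriction to $R$ is injective and self-adjoint, so has dense range in $R$. Hence $VR$ is dense in $R$.

For $\xi\in R$ we have $U(I-E)YV\xi=(I-E)UYV\xi=0$. Thus $YV\xi\in R$, and density finishes the proof. □

### A.3 Proof of Theorem 2.3

**Theorem 2.3.** *Under A1–A5, the snapshot law determines the response law.*

*Proof.* Call the two models $\mathsf A$ and $\mathsf B$. We show by induction on $s$ that they give the same probability to every enclosed $s$-probe. The case $s=0$ is part of the hypothesis. The case $s=d$ is the conclusion, because no uncut edges remain. Assume the statement for $s-1$, and use layers perpendicular to $e_s$.

**Step 1. Layer weights.** Fix an enclosed $s$-probe on a set $\Lambda$ in one layer. Let $\Gamma$ consist of the sites with an uncut edge leaving $\Lambda$, and put $\Delta=\Lambda\setminus\Gamma$. Keep the probe's prescriptions along $e_1,\dots,e_{s-1}$. For $a,b,c\in\mathcal X^\Delta$ define

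$$M(c\mid a,b)=\Omega\prod_{i\in\Delta}K_i(c_i\mid u_i),\qquad\Omega=\prod_{i\in\Gamma}K_i(o).$$

Here $u_i$ takes $a_i$ from below and $b_i$ from above. Along uncut edges within the layer, it reads $c$ on $\Delta$ and $o$ on $\Gamma$. The weight of the fixed probe is one of these functions.

We also write $o$ for the constant configuration on $\Delta$. By A5, $M(o):=M(o\mid a,b)$ does not depend on $a,b$. By A4 and (6),

$$M(c\mid a,b)=M(c\mid b,a),\qquad\sum_cM(c\mid a,b)=\Omega.\tag{9}$$

In either model's own order, let $M(c_{\le k}\mid a,b)$ be the sum of $M(c\mid a,b)$ over the features $c_{>k}$. By (6), it depends on $a,b$ only through $a_{<k},b_{<k}$.

Copy $\Lambda$ and the retained prescriptions to consecutive layers. Require $o$ on each copy of $\Gamma$, and require $o,c^1,\dots,c^w,o$ on successive copies of $\Delta$. This is an enclosed $(s-1)$-probe, which we call a *tube*. Its layer weights are

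$$M(o),\ M(c^1\mid o,c^2),\ \dots,\ M(c^w\mid c^{w-1},o),\ M(o).\tag{10}$$

A single layer filled with $o$ is also an enclosed $(s-1)$-probe.

**Step 2. An invariant subspace.** Work in either model, with its own order. Let $R\subseteq H_0$ be the closed span of the classes of weights of enclosed $(s-1)$-probes in layers $\ge1$. It contains $[1]$ and is preserved by $P$. We claim that every $\tilde M(c\mid a,b)$ preserves $R$.

If an enclosed $(s-1)$-probe has layer weights $M_1,\dots,M_w$, then $P\tilde M_1\cdots P\tilde M_w$ preserves $R$. This follows from (8) by combining probes. Lemma A.2 therefore shows that $\tilde M(o)$ preserves $R$.

We prove the claim for $\tilde M(c_{\le k}\mid a,b)$ by induction on $k=0,\dots,p$. Take tubes with interior layers indexed by $t=-k,\dots,k$. In layer $t$, fix the first $k-|t|$ features to agree with $a$, $c$ or $b$, according as $t<0$, $t=0$ or $t>0$. Sum over all the other interior features. By the frozen version of (6), the resulting weight has layer factors

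$$M(o),\ D_{-k},\dots,D_{-1},\ M(c_{\le k}\mid a,b),\ D_1,\dots,D_k,\ M(o).$$

Each $D_t$ has the form $M(c'_{\le k-|t|}\mid a',b')$, and there are no such factors when $k=0$.

The corresponding operator product preserves $R$, because it is a sum of tube operators. Each $\tilde D_t$ preserves $R$ by induction. Lemma A.2 shows that the middle factor does too. The case $k=p$ is the claim.

**Step 3. The two subspaces coincide.** By A4, reflecting the weight of an enclosed probe gives the weight of its mirror image. So the inner product of two generators of $R$ is the probability of an enclosed $(s-1)$-probe, which is the same in both models.

Matching generators therefore defines a unitary map $R_{\mathsf A}\to R_{\mathsf B}$. It preserves $[1]$ and commutes with $P$. We identify the two spaces through this map. Let $A(c\mid a,b)$ and $B(c\mid a,b)$ be the restrictions of $\tilde M(c\mid a,b)$ to $R$ in the two models. They are positive and boundedly invertible. It remains to show that they are equal.

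If $M_1,\dots,M_w$ come from an enclosed $(s-1)$-probe, then each matrix element of $P\tilde M_1\cdots P\tilde M_w$ between generators is again the probability of such a probe. These operator products thus agree in the two models. In particular $P\tilde M(o)$ agrees, and hence so does $\tilde M(o)$.

Apply this to (10) with $w=1,2,3$. The end factors cancel, by injectivity on the left and density of the range on the right. Write $A(c\mid a)=A(c\mid a,o)=A(c\mid o,a)$, and likewise for $B$. We obtain

$$A(c\mid o)=B(c\mid o),\tag{11}$$

$$A(c\mid a)\,P\,A(a\mid c)=B(c\mid a)\,P\,B(a\mid c),\tag{12}$$

$$A(a\mid c)\,P\,A(c\mid a,b)\,P\,A(b\mid c)=B(a\mid c)\,P\,B(c\mid a,b)\,P\,B(b\mid c).\tag{13}$$

**Step 4. Changes of basis.** Define invertible operators on $R$ by

$$\gamma(a,c)=A(c\mid a)^{-1}B(c\mid a).$$

By (11), $\gamma(o,c)=I$. By (12),

$$PA(a\mid c)=\gamma(a,c)\,PB(a\mid c).\tag{14}$$

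Substitute the adjoint of (14) at the left end of (13), and (14) with $b$ in place of $a$ at the right end. Cancel $B(a\mid c)P$, which is injective, and $PB(b\mid c)$, which has dense range. This gives

$$B(c\mid a,b)=\gamma(a,c)^*A(c\mid a,b)\,\gamma(b,c).\tag{15}$$

By self-adjointness, $B(a\mid c)=\gamma(c,a)^*A(a\mid c)$. Insert this in (14) and cancel $A(a\mid c)$ to get

$$P\gamma(c,a)^*=\gamma(a,c)^{-1}P.\tag{16}$$

Since $P$ is injective, the operator $\gamma(a,c)$ determines $\gamma(c,a)$.

**Step 5. The changes of basis are trivial.** Number the features in the order of $\mathsf A$. We show by downward induction on $k$ that $\gamma(a,c)$ depends only on $a_{\le k}$ and $c_{\le k}$. This is trivial for $k=p$.

Assume it for some $k\ge1$. Summing (15) over $c$ and using (9) in model $\mathsf B$ gives, on $R$,

$$\tilde\Omega_{\mathsf B}=\sum_{c_{\le k}}\gamma(a,c)^*A(c_{\le k}\mid a,b)\,\gamma(b,c).\tag{17}$$

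The left side does not depend on $a$ or $b$.

Let $a_{<k}=a'_{<k}$. The operator $A(c_{\le k}\mid\cdot,\cdot)$ takes the same value at the four input pairs $(a,a)$, $(a,a')$, $(a',a)$ and $(a',a')$. Add the corresponding instances of (17) with signs $+,-,-,+$:

$$0=\sum_{c_{\le k}}\big(\gamma(a,c)-\gamma(a',c)\big)^*A(c_{\le k}\mid a,a)\big(\gamma(a,c)-\gamma(a',c)\big).$$

Every term is positive semidefinite, and every middle factor is bounded below by a positive multiple of $I$. Hence $\gamma(a,c)=\gamma(a',c)$ for all $c$. By (16), also $\gamma(c,a)=\gamma(c,a')$ for all $c$. This is the assertion for $k-1$.

At $k=0$ we find that $\gamma$ is constant, so $\gamma=\gamma(o,o)=I$. By (15), $A(c\mid a,b)=B(c\mid a,b)$.

The space $R$ and the identification in Step 3 do not depend on the probe fixed in Step 1. So all enclosed $s$-probes in a single layer give the same operator on $R$ in both models. A general enclosed $s$-probe splits into such layers. By stationarity and (8), its probability is $\langle[1],P\tilde M_1\cdots P\tilde M_w[1]\rangle$. This agrees in the two models, which completes the induction on $s$. □

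### A.4 Proof of Theorem 2.4

**Theorem 2.4.** *Under A1–A3, the snapshot law and the causal order determine the response law.*

*Proof.* We show by induction on $s$ that the two models agree on all $s$-pyramids. The case $s=0$ holds by hypothesis, and $s=d$ gives the conclusion.

The equal mixture of the two models satisfies A1–A3. Form its Hilbert space for axis $s$. Let $R$ be the closed span of the classes of weights of $(s-1)$-pyramids in layers $\ge1$. It contains $[1]$ and is preserved by $P$.

**Step 1.** We claim that $\tilde M$ preserves $R$ whenever $M$ is the weight of an $s$-pyramid in layer $0$. We use induction on its height, the case of height zero being trivial.

Extend its height function by $h(i+te_s)=\max(h(i)-|t|,0)$. At $i\pm e_s$, require the first $h(i)-1$ features to equal those prescribed on the corresponding edge into $i$. Choose all other new values and prescriptions arbitrarily.

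The result is an $(s-1)$-pyramid. By (6), its factor in layer $0$ is $M$, and each other layer factor is the weight of an $s$-pyramid of smaller height. Its operator product (8) preserves $R$, because pyramids can be combined. The induction hypothesis and Lemma A.2 prove the claim.

**Step 2.** By Step 1 and (8), $R$ contains the class of the weight of every $s$-pyramid in layers $\ge1$. The functional $F\mapsto\mathbb E_{\mathsf A}F-\mathbb E_{\mathsf B}F$ is continuous for the norm of the mixture. Indeed,

$$|\mathbb E_{\mathsf A}F|^2\le\mathbb E_{\mathsf A}[\theta F\cdot F]\le2\|F\|^2,$$

and likewise for $\mathsf B$. By the hypothesis for $s-1$, this functional vanishes on the generators of $R$, and hence on $R$. Stationarity extends the equality to all $s$-pyramids. □

### A.5 Proof of Theorem 3.1

We first make identification uniform. We then show that the empirical law of the hidden types is admissible with high probability.

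**Lemma A.3.** *There is $L>2m$, depending only on $d,m,q,\varepsilon_0,\delta$, with the following property. Let $\nu,\nu'$ be admissible laws for the same $T$, possibly with different orders and sender sets. If $\|\mu_\nu-\mu_{\nu'}\|_{\rm TV}\le2/L$, then $\|r_{\nu,j}-r_{\nu',j}\|_\infty\le\delta$ for all $j\in T$.*

*Proof.* Otherwise there is a counterexample for every large $L$. Up to relabeling, there are finitely many choices of alphabets, orders and sender sets. Pass to a subsequence on which these are fixed and both laws converge on every finite box.

The three kinds of test functions show that the limits are stationary, reflection invariant and reflection positive. They are therefore models satisfying A1–A5, where $o$ is any fixed state with $o_*=0$. Each local snapshot probability involves finitely many types, so the two limits have the same snapshot law. Their responses differ by at least $\delta$, contradicting Theorem 2.3. □

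**Lemma A.4.** *Let a field of types satisfy A3, and let $\Phi$ be a test function of the second or third kind. If $W$ is a cube of side $n'\ge2L$ and $0<\eta\le1$, then the average of the translates of $\Phi$ over $W$ is less than $-\eta$ with probability at most*

$$2L\exp\big(-\eta^2\lfloor n'/(2L)\rfloor/6\big).$$

*Proof.* Average $\Phi$ over a cross-section of $W$ perpendicular to $e_s$, and translate the result to layers $0,\dots,2L$. Call this function $\Psi$. Then $|\Psi|\le1$ and Lemma A.1 applies. For $0\le\lambda\le1/2$, put $Y=P^{2L}-\lambda T_\Psi$. For every $J\ge1$,

$$\mathbb E\prod_{t=0}^{J-1}(1-\lambda\tau^{2Lt}\Psi)=\langle[1],Y^J[1]\rangle.\tag{18}$$

For the third kind, $\langle F,T_\Psi F\rangle$ is an average of terms $\|[G'\tau^LF]\|^2$, where $G'$ runs over translates of $G$ parallel to the mirror. Thus $P^{2L}$ and $\lambda T_\Psi$ are both positive contractions, and $\|Y\|\le1$.

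For the second kind, $T_\Psi$ is skew-adjoint. On the complexification of $H$, the numerical radius $w(Y)=\sup_{\|\xi\|=1}|\langle\xi,Y\xi\rangle|$ is then at most $\sqrt{1+\lambda^2}$. Berger's power inequality states that $w(Y^J)\le w(Y)^J$ for every bounded operator on a complex Hilbert space (Pearcy, 1966).

In both cases (18) is at most $e^{J\lambda^2/2}$. For $|z|\le1$ we have $1-\lambda z\ge e^{-\lambda z-\lambda^2}$. Markov's inequality with $\lambda=\eta/3$ now gives

$$\Pr\Big(\frac1J\sum_{t<J}\tau^{2Lt}\Psi<-\eta\Big)\le e^{-J\eta^2/6}.$$

Split the layers of $W$ into their $2L$ residue classes and take a union bound. □

**Theorem 3.1.** *Under A1–A6, a cube of side $n\ge C\log(p/\alpha)$ suffices for (5) with probability at least $1-\alpha$.*

*Proof.* Take $L$ from Lemma A.3. All constants below depend only on $d,m,q,\varepsilon_0,\delta$. By enlarging $C$, we may assume that $n$ exceeds any such constant.

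**Step 1. Reduction to types.** Fix $T\supseteq S^*$ with $|T|\le2m$. Features outside $T$ are never read by a neighbor. Summing them out of the product formula on a large frozen box shows that $X_T$ is generated by the marginal mechanisms $K_i^T$. These belong to the polytope for $S^*$ and the true order.

Using one fixed measurable rule, draw types $\omega_i$ independently given $K$, with $\mathbb E[\omega_i\mid K]=K_i^T$. The field $\omega$ is stationary and reflection invariant. It also satisfies (2): condition on the auxiliary randomness in the mirror, average over the auxiliary randomness on each side, and apply (2) to $K$.

Formula (6) is affine in each site's mechanism. Generating $X_T$ from $\omega$ therefore gives the correct joint law of $(K,X_T)$.

**Step 2. A feasible point.** Let $\nu_T^*$ be the empirical law of $\omega$ on the boxes $i+\Lambda_L$, $i\in W$. With probability at least $1-C_1e^{-c_1n}$,

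$$\nu_T^*\text{ is admissible},\qquad\|\mu_{\nu_T^*}-\hat\mu_T\|_{\rm TV}\le1/L,\qquad\max_{j\in T}\|r_{\nu_T^*,j}-\bar r_j\|_\infty\le\delta.\tag{19}$$

For admissibility, averages of the first kind of test function telescope and have absolute value at most $1/(n-2L)$. Lemma A.4 with $\eta=1/L$ handles the remaining tests, whose number is a constant.

For the second assertion, $\mathbb E[\hat\mu_T\mid\omega]=\mu_{\nu_T^*}$. Given $\omega$, windows whose centers are congruent modulo $2L+1$ in each coordinate are independent. Apply Hoeffding's inequality to each residue class and each pattern.

For the third assertion, apply Hoeffding's inequality to the types given $K$. Averages over $W$ and over $\mathcal C$ differ by at most $2dL/n$.

There are at most $p^{2m}$ sets $T$. So, for $n\ge C\log(p/\alpha)$, with probability at least $1-\alpha$ a law satisfying (19) exists for every $T\supseteq S^*$ of size at most $2m$. We work on this event.

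**Step 3. Accuracy of every output.** Round each $\bar r_j$ down to the grid $\delta\mathbb Z$. By (19), the resulting tables are accepted for $S^*$, so the procedure returns an output.

Consider any output $(S,\rho)$ and any feature $j$. Since $*\in S\cap S^*$, the set $T=S\cup S^*\cup\{j\}$ has at most $2m$ elements. Let $\nu$ be an admissible law satisfying (4) for this $T$. By (4) and (19), $\|\mu_\nu-\mu_{\nu_T^*}\|_{\rm TV}\le2/L$. Lemma A.3 then gives

$$\|\rho_j-\bar r_j\|_\infty\le\|\rho_j-r_{\nu,j}\|_\infty+\|r_{\nu,j}-r_{\nu_T^*,j}\|_\infty+\|r_{\nu_T^*,j}-\bar r_j\|_\infty\le4\delta.\qquad\square$$
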